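# Gradient Moments, Hausdorff Dimension, and the Limits of Trajectory Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Şimşekli, Sener, Deligiannidis and Erdogdu modelled stochastic gradient descent by a stochastic differential equation with α-stable noise, and bounded the generalization gap along its trajectory through the Hausdorff dimension α of the trajectory. Their bounds need a Lipschitz loss, whereas a loss that generates α-stable noise has unbounded gradients. We determine how far the Lipschitz assumption can be relaxed.

For $1<\alpha<2$ and a bounded data-dependent drift, the worst-case gap over bounded losses has order $n^{-1/2}$ if the gradients are dominated by a variable with a finite α-th moment. Otherwise it takes its largest possible value for every sample size $n$, and this remains true for the unclipped gradient dynamics. The dimension is therefore exactly the number of gradient moments required, and the noise that motivates the model has just too few.

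We also determine the gap over $K$ equally spaced points of the stable path, for gradients of tail index $p>1$. Up to an additive $O(n^{-1/2})$ it equals $\min\{1,m/n\}$. Here $m=0$ if $p>\alpha$, $m=\log^*K$ if $p=\alpha$, and $m=\log\log K/\log\frac{\alpha}{\alpha-p}$ if $p<\alpha$.

## 1 Introduction

Given an i.i.d. sample $S=(z_1,\dots,z_n)$, training a model amounts to solving

$$\min_{w\in\mathbb R^d}\Big\{\hat{\mathcal R}(w,S):=\frac1n\sum_{i=1}^n\ell(w,z_i)\Big\},$$

usually by stochastic gradient descent (SGD). The gradient noise of SGD has been reported to have power-law tails [SSG19]. If the tail exponent is $\alpha<2$, the generalized central limit theorem suggests the model

$$\mathrm dW_t=-\Theta\big(\nabla\hat{\mathcal R}(W_t,S)\big)\,\mathrm dt+\mathrm d\mathrm L^\alpha_t,\qquad W_0=0,\tag{1}$$

where $\mathrm L^\alpha$ is an α-stable Lévy process and $\Theta:\mathbb R^d\to\mathbb R^d$ is Lipschitz. The identity map gives the usual gradient dynamics, projection onto a ball gives gradient clipping, and $\Theta=0$ gives the noise alone.

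Şimşekli et al. [SSDE20] studied the largest gap between empirical and population risk along such a trajectory. Under regularity and weak-dependence conditions, they showed that the Hausdorff dimension of the trajectory can replace $d$ in the classical bounds. For the stable process this dimension is α.

Their theorems require $\ell(\cdot,z)$ to be Lipschitz uniformly in $z$. Such a loss has bounded gradient noise, so it cannot be the source of $\mathrm L^\alpha$. There is no inconsistency, because [SSDE20] allow the training cost to differ from the evaluated loss. It does leave a question open: *does the dimension still control the gap when the evaluated loss has the heavy-tailed gradients that the model presupposes?*

Later work improved the notion of dimension and the treatment of data dependence [BLGS21, HSKM22, DVDS24, TBD+25]. To our knowledge, all of these bounds keep a Lipschitz assumption whenever they use a Euclidean dimension. Dupuis et al. [DDS23] remove it by measuring dimension in a pseudo-metric built from the loss, but that dimension is no longer the tail index. The bounds of [DS24] concern a single time, and the limitations found in [TGW+24] are empirical.

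The closest mathematical work lies elsewhere. Kolmogorov–Chentsov theorems control a process with $L^p$-Lipschitz increments on a set of box dimension $s<p$ [Pis83, KU23]. For $\{0,1\}$-valued processes, Blanchard, Cohen and Kontorovich [BCK24] proved uniform convergence when the covering numbers in the disagreement metric are integrable. They also built tree-indexed counterexamples for non-integrable covering numbers.

These results suggest a threshold at $p=s$. They do not decide the case of exactly α moments, where their integral diverges. Their counterexamples do not concern a path that is driven by the sample, and they do not give the dependence on the number of iterates. Our main contributions are as follows.

1. We prove an exact dichotomy for (1) with bounded drift (Theorem 1). With α gradient moments, the rate is $n^{-1/2}$, with no logarithm and no mixing or mutual-information term. With anything less, the worst-case gap does not decrease at all. The negative half holds for every Θ, including the identity, and the dynamics is trained on the same loss on which it is evaluated.
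2. We bound the gap over any $K$-point subset of an $s$-dimensional set, for every gradient tail index $p>1$ (Theorem 2). The stable path attains this bound, including the leading constant of its $\log^*K$ or $\log\log K$ term (Theorem 3).

The Lipschitz assumption can thus be weakened to α moments and no further. In continuous time, the theory cannot be extended to cover all losses whose gradients have tail index α. In discrete time it can, at the price of $(\log^*K)/n$.

## 2 Technical Background

**Stable processes.** Throughout, $d\ge2$ and $d>\alpha$. The isotropic α-stable process, $0<\alpha\le2$, satisfies $\mathbb Ee^{i\langle\xi,\mathrm L^\alpha_t\rangle}=e^{-t\|\xi\|^\alpha}$. Its density at time $t$ is at most $Ct^{-d/\alpha}$, and

$$\mathbb P\big(\sup\nolimits_{u\le t}\|\mathrm L^\alpha_u\|>\rho\big)\le Ct\rho^{-\alpha}.\tag{2}$$

For $\alpha<2$, its Lévy measure is a multiple of $\|y\|^{-d-\alpha}\mathrm dy$. Its range has Hausdorff dimension α [BG60].

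**Stable processes with drift.** Let $1<\alpha<2$, and let $b$ be Lipschitz with $\|b\|_\infty\le\Lambda$. By [BJ07] and [CW16, Corollary 1.3], the solution of $\mathrm dX_t=b(X_t)\mathrm dt+\mathrm d\mathrm L^\alpha_t$ has a transition density satisfying

$$p^b_t(x,y)\asymp\min\{t^{-d/\alpha},\,t\|x-y\|^{-d-\alpha}\},\qquad0<t\le2.\tag{3}$$

The constants depend only on $d,\alpha,\Lambda$. Integrating gives, for $T\in\{1,2\}$,

$$G_T(x,y):=\int_0^Tp^b_t(x,y)\,\mathrm dt\asymp g(x-y),\qquad g(x):=\min\{\|x\|^{\alpha-d},\|x\|^{-d-\alpha}\}.\tag{4}$$

**Dimensions.** We write $N(\mathcal W,\delta)$ for the least number of sets of diameter at most δ that cover $\mathcal W$, and $\mathcal H^p$ for Hausdorff measure. If $\dim_{\mathrm H}\mathcal W>p$, then $\mathcal H^p(\mathcal W)>0$. By Frostman's lemma [Mat95, Theorem 8.8], a compact set with $\mathcal H^p(\mathcal W)>0$ carries a nonzero measure π with $\pi(B(x,r))\le r^p$ for all $x$ and $r$.

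## 3 Gradient Moments and Generalization

**Mathematical setup.** A *learning problem* consists of a probability space $(\mathcal Z,\mu)$ and a measurable loss $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$. We require each $\nabla\ell(\cdot,z)$ to be bounded and Lipschitz, so that (1) has a unique solution. No bound on these constants is imposed.

The sample $S\sim\mu^{\otimes n}$ is independent of the noise. We put

$$\mathcal R(w)=\mathbb E_z\ell(w,z),\qquad\Delta(w)=\hat{\mathcal R}(w,S)-\mathcal R(w).$$

In place of a Lipschitz constant we use a finite nonnegative random variable Γ.

**H1.** *For all $w\in\mathbb R^d$ and $t\ge0$, $\ \mu(\|\nabla\ell(w,z)\|>t)\le\mathbb P(\Gamma>t)$.*

A constant Γ gives a Lipschitz loss. Gradients of tail index $p$ correspond to the Pareto variable $\Gamma_p$, defined by $\mathbb P(\Gamma_p>t)=\min\{1,t^{-p}\}$.

**Definition 1.** For an algorithm that outputs a set $\mathcal W_S\subset\mathbb R^d$, the *worst-case gap* is

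$$\mathfrak G_n(\Gamma):=\sup\ \mathbb E\sup_{w\in\mathcal W_S}|\Delta(w)|,$$

where the first supremum is over all learning problems satisfying **H1**.

We always have $(8n)^{-1/2}\le\mathfrak G_n(\Gamma)\le1$. For the lower bound, take the loss to be a fair bit that does not depend on $w$.

**Hausdorff dimension as a moment threshold.** For Lipschitz losses, uniform convergence holds on every bounded set, and dimension affects only the constants. Under **H1**, dimension decides whether uniform convergence holds at all.

**Proposition 1.** *Let $\mathcal W_S=\mathcal W$ be a fixed compact set with $\mathcal H^p(\mathcal W)>0$, where $p>0$. Then $\mathfrak G_n(\Gamma_p)=1$ for every $n$.*

**Example 1.** On a Euclidean ball, $\mathfrak G_n(\Gamma_p)=1$ for every $p\le d$. An argument that only uses a norm bound on the iterates therefore needs a gradient tail index larger than the number of parameters.

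Our first main result shows that the trajectory of (1) needs exactly α moments.

**Theorem 1.** *Let $1<\alpha<2$, let $W$ solve (1), and let $\mathcal W_S=\{W_t:0\le t\le1\}$.*

*(i) If Θ is bounded and $\mathbb E\Gamma^\alpha<\infty$, then for every $n$,*

$$\mathfrak G_n(\Gamma)\le C\sqrt{\frac{1+\mathbb E\Gamma^\alpha}{n}},\qquad C=C(d,\alpha,\|\Theta\|_\infty).$$

*(ii) If $\mathbb E\Gamma^\alpha=\infty$, then $\mathfrak G_n(\Gamma)=1$ for every $n$ and every Lipschitz Θ. More precisely, for each $\eta>0$ there is a problem satisfying **H1** with $\mathcal R\ge1-\eta$ everywhere, for which $W$ visits a point of zero training loss with probability at least $1-\eta$.*

The proof of (i) applies to any data-dependent Lipschitz drift with a uniform bound on its size. This includes the gradient of a smooth Lipschitz surrogate.

Suppose that sums of $N$ independent gradient noise terms, divided by $N^{1/\alpha}$, converge to $\mathrm L^\alpha_1$. Then the gradient has a tail of order $t^{-\alpha}$, so every admissible Γ falls under (ii). The margin is logarithmic: a tail $t^{-\alpha}(\log t)^{-\beta}$ falls under (i) exactly when $\beta>1$.

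No weak-dependence assumption can repair (ii), since for $\Theta=0$ the trajectory is independent of the sample. Part (ii) does not contradict [SSDE20]. Our losses depend on $n$, and their Lipschitz constants are finite but enormous. The conclusion is that no nontrivial bound holds in terms of the gradient tail alone.

**Generalization bounds for finitely many iterates.** The failure in Theorem 1 uses very fine scales, so we next ask how it depends on the number $K$ of iterates. Let $\log^*K$ be the number of times that $\log$ must be applied to $K$ to reach a value of at most 1. For $3\le K\le\infty$, set

$$m_{p,s}(K):=\begin{cases}0,&p>s,\\ \log^*K,&p=s,\\ \log\log K\big/\log\frac{s}{s-p},&p<s.\end{cases}$$

**H2.** *The set $\mathcal W_S$ is compact and has at most $K$ points, and $\mathbb E\,N(\mathcal W_S,\delta)\le A\delta^{-s}$ for all $\delta\le1$, where $A\ge1$ and $s>0$.*

By Lemma S1 below, the covering bound holds with $s=\alpha$ for (1) when $\alpha\ge1$ and Θ is bounded.

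**Theorem 2.** *Assume **H2**, and **H1** with $\Gamma=L\Gamma_p$, where $L\ge1$ and $p>1$. Put $h=\log(eAL^s)$. Then for every $n$,*

$$\mathbb E\sup_{w\in\mathcal W_S}|\Delta(w)|\le\frac{m_{p,s}(K)}n+C\bigg(\sqrt{\frac hn}+\frac{h\log^2(en)}n\bigg)+\sqrt{\frac{I(S;\mathcal W_S)}{2n}},$$

*where $I$ denotes mutual information and $C$ depends only on $p$ and $s$.*

Consider a fixed compact set satisfying the regularity assumption H4 of [SSDE20]. Its covering numbers are $O(\delta^{-s})$ and it has positive $\mathcal H^s$-measure, where $s=\dim_{\mathrm H}\mathcal W$. For $p>1$, Proposition 1 and Theorem 2 therefore give $\mathfrak G_n(\Gamma_p)\to0$ if and only if $p>\dim_{\mathrm H}\mathcal W$.

The case $p>s$ of Theorem 2 is of Kolmogorov–Chentsov type. The new content is the case $p\le s$, where $m_{p,s}(K)$ counts the training points that can be memorized at fine scales. This count is attained by the stable path.

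**Theorem 3.** *Let $0<\alpha\le2$, $3\le K<\infty$ and $\mathcal W_S=\{\mathrm L^\alpha_{k/K}:0\le k<K\}$. With constants depending only on $d,\alpha,p$, the following hold for all $n$ and $K$.*

*(i) If $p>1$, then*

$$\Big|\mathfrak G_n(\Gamma_p)-\min\Big\{1,\frac{m_{p,\alpha}(K)}n\Big\}\Big|\le\frac C{\sqrt n}.$$

*(ii) If $0<p\le1$, then $\mathfrak G_n(\Gamma_p)\asymp\min\{1,\sqrt{(\log K)/n}\}$.*

For $p\le1$, the geometry of the path gives no improvement over a union bound. For every $p>1$, it keeps the gap at $O(n^{-1/2})$ for as many as $\exp(\exp\sqrt n)$ iterates. When the gradients and the noise have the same tail index $p=\alpha>1$, a constant gap requires $K$ to be a tower of exponentials of height proportional to $n$.

## 4 Conclusion

The Hausdorff dimension of an α-stable trajectory is the exact number of gradient moments needed for uniform generalization along it. Gradients of tail index α miss this requirement, so the continuous-time bounds of [SSDE20] cannot be extended to that class. The failure develops so slowly in the number of iterates that the discrete-time picture survives.

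Two points remain open. We do not know whether Theorem 1(i) holds for unclipped gradients, and we have not determined how its constant depends on $d$.

## Broader Impact

This is a theoretical study of worst-case guarantees. Its counterexamples are constructed losses and make no claim about a particular trained network.

## References

- [BCK24] M. Blanchard, D. Cohen, A. Kontorovich. Correlated binomial process. COLT 2024. arXiv:2402.07058.
- [BG60] R. Blumenthal, R. Getoor. Some theorems on stable processes. Trans. Amer. Math. Soc., 1960.
- [BJ07] K. Bogdan, T. Jakubowski. Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. Comm. Math. Phys., 2007.
- [BLGS21] T. Birdal, A. Lou, L. Guibas, U. Şimşekli. Intrinsic dimension, persistent homology and generalization in neural networks. NeurIPS 2021.
- [BPP95] I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. Ann. Probab., 1995.
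- [CW16] Z.-Q. Chen, L. Wang. Uniqueness of stable processes with drift. Proc. Amer. Math. Soc., 2016. Numbering as in arXiv:1309.6414.
- [DDS23] B. Dupuis, G. Deligiannidis, U. Şimşekli. Generalization bounds with data-dependent fractal dimensions. arXiv:2302.02766.
- [DS24] B. Dupuis, U. Şimşekli. Generalization bounds for heavy-tailed SDEs through the fractional Fokker–Planck equation. arXiv:2402.07723.
- [DVDS24] B. Dupuis, P. Viallard, G. Deligiannidis, U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. JMLR, 2024.
- [FOT11] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., 2011.
- [HSKM22] L. Hodgkinson, U. Şimşekli, R. Khanna, M. Mahoney. Generalization bounds using lower tail exponents in stochastic optimizers. ICML 2022.
- [KU23] V. Krätschmer, M. Urusov. A Kolmogorov–Chentsov type theorem on general metric spaces with applications to limit theorems for Banach-valued processes. J. Theoret. Probab., 2023.
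- [Man72] B. Mandelbrot. Renewal sets and random cutouts. Z. Wahrsch. Verw. Gebiete, 1972.
- [Mat95] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*, 1995.
- [Pis83] G. Pisier. Some applications of the metric entropy condition to harmonic analysis. Lecture Notes in Math. 995, 1983.
- [SSDE20] U. Şimşekli, O. Sener, G. Deligiannidis, M. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. NeurIPS 2020. arXiv:2006.09313.
- [SSG19] U. Şimşekli, L. Sagun, M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML 2019.
- [TBD+25] M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.
- [TGW+24] C. Tan, I. García-Redondo, Q. Wang, M. Bronstein, A. Monod. On the limitations of fractal dimension as a measure of generalization. arXiv:2406.02234.
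- [XR17] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

---

# Supplementary Document

## S1 Additional Technical Background

The three lemmas of this section use standard arguments. We prove them because the dependence of their constants matters later. Here $C$ depends only on $d$ and α, and $C_\Lambda$ may also depend on Λ.

### S1.1 Covering and hitting

For $0<r\le1$, define $\sigma_0=0$ and

$$\sigma_{k+1}=\min\big\{\sigma_k+r^\alpha,\ \inf\{t>\sigma_k:\|\mathrm L^\alpha_t-\mathrm L^\alpha_{\sigma_k}\|\ge r\}\big\},\qquad M(r)=\#\{k\ge0:\sigma_k\le1\}.$$

**Lemma S1.** *We have $\mathbb EM(r)^2\le Cr^{-2\alpha}$. If $Y-\mathrm L^\alpha$ is continuous with total variation at most $v$ on $[0,1]$, then $N(Y([0,1]),3r)\le M(r)+v/r$.*

*Proof.* The gaps $\sigma_{k+1}-\sigma_k$ are i.i.d. By scaling, each is at least $cr^\alpha$ with probability at least $1/2$. Thus $M(r)$ is dominated by a sum of $\lfloor r^{-\alpha}/c\rfloor+1$ geometric variables of mean 2, which gives the moment bound.

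For the covering bound, cut $[0,1]$ at the times $\sigma_k$ and whenever the variation reaches a new multiple of $r$. The image of each resulting half-open interval has diameter at most $3r$. ∎

**Lemma S2.** *In the setting of (3), the following hold.*

*(a) If $r\le1$ and $\|x-y\|\ge2r$, then $\mathbb P_x(X\text{ visits }\bar B(y,r)\text{ during }[0,1])\le C_\Lambda(r/\|x-y\|)^{d-\alpha}$.*

*(b) For all $\rho>0$, $\ \int_0^1\mathbb P_x(\|X_t-x\|\le\rho)\,\mathrm dt\le C\rho^\alpha+C_\Lambda\rho^d$.*

*Proof.* (a) By (4), the expected time spent in the ball during $[0,2]$ is at most $C_\Lambda r^d\|x-y\|^{\alpha-d}$. Starting inside the ball, the expected time spent there during $[0,1]$ is at least $r^\alpha/C_\Lambda$. Apply the strong Markov property at the entrance time.

(b) Let $T=(1+\Lambda)^{-\alpha/(\alpha-1)}$. The rescaled process $T^{-1/\alpha}X_{Tt}$ has drift bounded by 1. Hence (3) gives $p_t^b\le Ct^{-d/\alpha}$ for $t\le T$, with $C$ independent of Λ. These times contribute at most $\int_0^\infty\min\{1,C\rho^dt^{-d/\alpha}\}\mathrm dt\le C\rho^\alpha$. For $T\le t\le1$ we have $p^b_t\le C_\Lambda$. ∎

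### S1.2 The fractional energy

For $1<\alpha<2$, put

$$\mathcal E(u)=\iint\frac{(u(x)-u(y))^2}{\|x-y\|^{d+\alpha}}\,\mathrm dx\,\mathrm dy.$$

**Lemma S3.** *Let $u$ be Lipschitz with compact support.*

*(a) For every finite, compactly supported measure π,*

$$\Big(\int|u|\,\mathrm d\pi\Big)^2\le C\,\mathcal E(u)\iint\|x-y\|^{\alpha-d}\,\pi(\mathrm dx)\pi(\mathrm dy).$$

*(b) If $|u|\le1$, then $\mathcal E(u)\le C\int\|\nabla u\|^\alpha$.*

*Proof.* (a) Since $\mathcal E(|u|)\le\mathcal E(u)$, we may assume $u\ge0$. The two factors on the right are constant multiples of $\int\|\xi\|^\alpha|\hat u|^2$ and $\int\|\xi\|^{-\alpha}|\hat\pi|^2$; see [Mat95, Lemma 12.12] for the second. Apply Parseval's identity and the Cauchy–Schwarz inequality.

(b) This is a Gagliardo–Nirenberg inequality. For a unit vector θ, let

$$u_\theta^*(x)=\sup_{t>0}\frac1t\int_0^t\|\nabla u(x+t'\theta)\|\,\mathrm dt'.$$

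For almost every $x$ we have $|u(x+t\theta)-u(x)|\le\min\{2,t\,u^*_\theta(x)\}$ for all $t$. Since $\alpha<2$, this gives

$$\int_0^\infty(u(x+t\theta)-u(x))^2\,t^{-1-\alpha}\,\mathrm dt\le C\,u^*_\theta(x)^\alpha.$$

Integrate in $x$, using the one-dimensional Hardy–Littlewood inequality in $L^\alpha$, which holds since $\alpha>1$. Then integrate in θ. ∎

## S2 A Family of Losses with Heavy-Tailed Gradients

Our losses are smoothed random cutouts [Man72]. Finding nested cutouts one sample at a time is analogous to the recursive arguments and tree examples of [BCK24].

A *cube of level $j\ge1$* is a half-open dyadic cube $Q$ of side $2^{-j}$. We write $\lambda Q$ for its closed concentric dilate. By translating and scaling one smooth function, choose $\varphi_Q:\mathbb R^d\to[0,1]$ such that:

- $\varphi_Q=0$ on $2Q$;
- $\varphi_Q=1$ outside a compact subset of the interior of $3Q$;
- $\|\nabla\varphi_Q\|\le C_12^j$, where $C_1=C_1(d)\ge1$.

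Set

$$\kappa=2\cdot3^dC_1,\qquad\bar q_j=3^{-d}\,\mathbb P(\kappa2^j\le\Gamma<\kappa2^{j+1}).$$

Then $\sum_j\bar q_j2^{j\alpha}=\infty$ if and only if $\mathbb E\Gamma^\alpha=\infty$. For $\Gamma=\Gamma_p$ we have $\bar q_j=c\,2^{-jp}$ with $c=c(d,p)>0$.

A *design* is a finitely supported sequence with $0\le q_j\le\bar q_j$. It defines a learning problem as follows. A data point $z$ is a random set of cubes, which contains (or *marks*) each cube of level $j$ independently with probability $q_j$. The loss is

$$\ell(w,z)=\prod_{Q\in z}\varphi_Q(w).$$

For a fixed design, the derivatives of this loss are bounded uniformly in $z$.

**Lemma S4.** *Every design satisfies **H1**. If $q_j=0$ for $j<j_*$, then $\mathcal R\ge1-\mathbb P(\Gamma\ge\kappa2^{j_*})$ everywhere.*

*Proof.* Fix $w$. At each level, at most $3^d$ cubes $Q$ have $w$ in the interior of $3Q$. If none of these cubes is marked, then $\ell(w,z)=1$ and the gradient vanishes. A union bound now gives the claim on $\mathcal R$.

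If the finest marked one has level $j$, then $\|\nabla\ell(w,z)\|\le3^dC_1\sum_{i\le j}2^i\le\kappa2^j$. Hence

$$\mu(\|\nabla\ell(w,z)\|>t)\le\sum_{j:\,\kappa2^j>t}3^dq_j\le\mathbb P(\Gamma>t).\qquad∎$$

## S3 Postponed Proofs

### S3.1 Proof of Proposition 1

Let π be a Frostman measure on $\mathcal W$. For the moment, mark cubes at all levels $j\ge j_*$, with probabilities $\bar q_j=c2^{-jp}$. Put $U_0=\mathbb R^d$.

Suppose that $U_{i-1}$ is open, depends only on $z_1,\dots,z_{i-1}$, and has $\pi(U_{i-1})>0$. At least $c'\pi(U_{i-1})2^{jp}$ cubes of level $j$ satisfy $\pi(Q\cap U_{i-1})>0$. By the second Borel–Cantelli lemma, $z_i$ almost surely marks such a cube $Q_i$ at some level. Put $U_i=U_{i-1}\cap\operatorname{int}(2Q_i)$, so that $\pi(U_i)>0$.

The set $U_n$ meets $\mathcal W$. Now discard all levels above $J$, which gives a design. With probability tending to 1 as $J\to\infty$, the cubes $Q_1,\dots,Q_n$ survive, and then $\hat{\mathcal R}=0$ on $U_n$. Let $j_*\to\infty$ and apply Lemma S4. ∎

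### S3.2 Proof of Theorem 1(i)

We bound the supremum, conditionally on $S$, by an energy of Δ that does not involve the drift. The argument is the classical capacity estimate; compare [BPP95, FOT11]. Constants may depend on $d,\alpha,\|\Theta\|_\infty$.

Let $\Delta_0=\Delta-\Delta(0)$. This function is Lipschitz, because $\mathcal R$ is $\mathbb E\Gamma$-Lipschitz.

Take a Whitney cover of $\mathbb R^d\setminus\{0\}$ by closed balls $B_a=\bar B(x_a,r_a)$ with bounded overlap, where $r_a=\min\{\|x_a\|,1\}/8$. On $2B_a$, the function $g$ of (4) is comparable to $g(x_a)$. Therefore

$$\sum_ar_a^d\,g(x_a)\le C\int g<\infty.\tag{S1}$$

Let $\chi_a:\mathbb R^d\to[0,1]$ be $r_a^{-1}$-Lipschitz, equal to 1 on $B_a$, and equal to 0 outside $2B_a$.

*Step 1: a maximal inequality for fixed $S$.* Fix $\varepsilon>0$. Let τ be the entrance time of $W$ into the compact set $B_a\cap\{|\Delta_0|\ge\varepsilon\}$. Let $\pi=\mathbb P(W_\tau\in\cdot\,,\tau\le1\mid S)$, with total mass $|\pi|$.

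The strong Markov property gives $\int G_1(x,y)\pi(\mathrm dx)\le G_2(0,y)$ for almost every $y$. By (4),

$$\int\|x-y\|^{\alpha-d}\,\pi(\mathrm dx)\le Cg(x_a)$$

for almost every $y\in2B_a$. By Fatou's lemma, this holds for every $y\in B_a$. Lemma S3(a) now yields

$$(\varepsilon|\pi|)^2\le C\,\mathcal E(\chi_a\Delta_0)\,g(x_a)\,|\pi|.$$

Solving for $|\pi|$ and summing over $a$, we obtain

$$\mathbb P\Big(\sup_{t\le1}|\Delta_0(W_t)|>\varepsilon\ \Big|\ S\Big)\le\frac{V}{\varepsilon^2},\qquad V:=C\sum_ag(x_a)\,\mathcal E(\chi_a\Delta_0).$$

Integration in ε gives $\mathbb E\sup_{t\le1}|\Delta_0(W_t)|\le2\sqrt{\mathbb EV}$.

*Step 2: the expected energy.* Put $v_z=\ell(\cdot,z)-\ell(0,z)$. The function $\Delta_0$ is the average of $n$ independent centred copies of $v_z$, and $\mathcal E$ is quadratic. Together with Lemma S3(b), this gives

$$\mathbb E\,\mathcal E(\chi_a\Delta_0)\le\frac1n\,\mathbb E_z\mathcal E(\chi_av_z)\le\frac Cn\int_{2B_a}\big(\mathbb E\Gamma^\alpha+r_a^{-\alpha}\,\mathbb E_z|v_z(w)|^\alpha\big)\,\mathrm dw.$$

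Integrating the gradient along a segment shows that $\mathbb E_z|v_z(w)|^\alpha\le\min\{1,\|w\|^\alpha\mathbb E\Gamma^\alpha\}$. On $2B_a$ this is at most $Cr_a^\alpha(1+\mathbb E\Gamma^\alpha)$.

By (S1), $\mathbb EV\le C(1+\mathbb E\Gamma^\alpha)/n$. Since $\mathbb E|\Delta(0)|\le n^{-1/2}$, the claim follows. ∎

### S3.3 Proof of Theorem 1(ii)

The argument of Proposition 1 does not apply directly, because the marks now change the trajectory, and their gradients can overwhelm the noise. We therefore add marks in many small batches. A batch of weight ε will help with probability of order ε, and disturb the trajectory appreciably with probability of order $\varepsilon^2$.

Fix $n$ and $j_*$. All designs below vanish for $j<j_*$. For $0\le i\le n$, define

$$O_i=\bigcap_{i'\le i}\ \bigcup_{Q\in z_{i'}}\operatorname{int}(2Q),\qquad\mathsf B_i=\{W_t\in O_i\text{ for some }t<1\},$$

with $O_0=\mathbb R^d$. The training loss vanishes on $O_n$. By Lemma S4, and since $j_*$ is arbitrary, it suffices to find designs with $\mathbb P(\mathsf B_n)$ arbitrarily close to 1.

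Take a design, a number $\varepsilon\in(0,1)$, and a level $J\ge j_*$ above its support. A *refinement* adds finitely many levels $j\ge J$, with $q_j\le\bar q_j$ and

$$\sum_{j\ge J}q_j2^{j\alpha}=\varepsilon.$$

This is possible for every $J$, since $\mathbb E\Gamma^\alpha=\infty$. We keep the old marks and the noise, and draw the new marks independently. Primes denote the refined objects, and $\mathcal F$ is the σ-algebra generated by the old marks and the noise.

Below, $C$ depends only on $d$ and α, while $C'$ may also depend on Θ and the old design. The notation $o(1)$ refers to $J\to\infty$ with everything else fixed.

**Lemma S5.** *(a) For every $\delta>0$,*

$$\mathbb P\big(\sup\nolimits_{t\le1}\|W'_t-W_t\|>\delta\big)\le Cn^2\varepsilon^2+o(1).$$

*(b) For $\tau,\eta\in(0,1)$ there is $c=c(\tau,\eta,d,\alpha)\in(0,1]$ with the following property. Let $1\le i\le n$. Let $\mathsf E\in\mathcal F$ be an event on which $W$ stays in $O_{i-1}$ during some closed subinterval of $[0,1)$ of length τ. Then*

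$$\mathbb P(\mathsf E\cap\mathsf B_i')\ge c\varepsilon\big(\mathbb P(\mathsf E)-2\eta\big)-Cn^2\varepsilon^2-o(1).$$

*Proof.* Let $b$ be the old drift. Let Λ be a deterministic bound on both its size and its Lipschitz constant.

A *slot* $a=(Q,i')$ consists of a cube of a new level $j$ and a sample index. It is marked if $Q\in z_{i'}$. Slots are marked independently of each other and of $\mathcal F$, with probability $q_a=q_j$. A path *touches* $a$ if it visits $3Q$ during $[0,1]$.

Let $b^a$ and $Y^a$ be the drift and the solution obtained from the old marks together with the single mark $a$. They are $\mathcal F$-measurable. The paths $Y^a$ and $W$ agree up to and including their common entrance time into $3Q$.

*Step 1: one new mark has little effect.* Put

$$V_a=\int_0^1\|(b^a-b)(Y^a_t)\|\,\mathrm dt.$$

Gronwall's inequality gives $\sup_{t\le1}\|Y^a_t-W_t\|\le e^\Lambda V_a$. With $r=2^{-j}$, we claim that for large $J$,

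$$\mathbb EV_a\le C'r^{\alpha-1}\,\mathbb P(W\text{ touches }a).\tag{S2}$$

By Lemma S2(a) there is $\lambda_1=\lambda_1(\Lambda,d,\alpha)$ with the following property. Started at $x+y$, where $x\in3Q$ and $\|y\|\ge\lambda_1r$, the old dynamics avoids $4Q$ for a unit of time with probability at least $1/2$.

Count the jumps of $Y^a$ that start in $3Q$, have size at least $\lambda_1r$, and occur after the entrance time and by time 1. Outside $3Q$, the process $Y^a$ follows the old dynamics. So each counted jump is the last with conditional probability at least $1/2$, and the expected count is at most $2\,\mathbb P(W\text{ touches }a)$.

By the compensation formula, the expected count is also a constant multiple of

$$(\lambda_1r)^{-\alpha}\,\mathbb E\int_0^1\mathbf 1\{Y^a_t\in3Q\}\,\mathrm dt.$$

Since $\|b^a-b\|\le C'r^{-1}\mathbf 1_{3Q}$, this proves (S2).

*Step 2: two new marks are rarely met.* For a path $Y$, put $T(Y)=\sum_aq_a\mathbf 1\{Y\text{ touches }a\}$. Lemma S1 gives

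$$T(W)\le X,\qquad T(Y^a)\le X+CnV_a,\qquad X:=Cn\sum_{j\ge J}q_j\big(M(2^{-j})+\Lambda2^j\big).$$

Here we used $\sum_{j\ge J}q_j2^j\le2^{-J(\alpha-1)}$. The same bound and Minkowski's inequality give $(\mathbb EX^2)^{1/2}\le Cn\varepsilon+o(1)$. By (S2),

$$\sum_aq_a\,\mathbb EV_a\le C'2^{-J(\alpha-1)}\,\mathbb EX=o(1).\tag{S3}$$

Let $Z_2$ count the ordered pairs $(a,a')$ of distinct marked slots such that $W$ touches $a$, and $W$ or $Y^a$ touches $a'$. By independence,

$$\mathbb EZ_2\le\sum_aq_a\,\mathbb E\big[\mathbf 1\{W\text{ touches }a\}(2X+CnV_a)\big]\le2\,\mathbb EX^2+o(1)\le Cn^2\varepsilon^2+o(1).\tag{S4}$$

On $\{Z_2=0\}$ there are two cases. If $W$ touches no marked slot, it solves the refined equation, so $W'=W$. Otherwise $W$ touches exactly one marked slot $a$, and $Y^a$ touches no other, so $W'=Y^a$.

The probability in (a) is therefore at most $\mathbb EZ_2+\sum_aq_a\mathbb P(e^\Lambda V_a>\delta)$. Part (a) follows from (S3), (S4) and Markov's inequality.

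*Step 3: the old path jumps into many unexplored cubes.* Call a slot $(Q,i)$ *good* if $W$ first enters $3Q$ at a time $t<1$ with $W_t\in Q\cap O_{i-1}$. This property is $\mathcal F$-measurable.

Fix a new level $j$ and put $r=2^{-j}$. Take $J$ so large that $\Lambda r^\alpha\le r$. Let $\lambda\ge2\sqrt d+2$, to be chosen below. A *probe* is a jump of size in $[\lambda r,2\lambda r]$ before time 1. Probes form a Poisson process of rate $c_0(\lambda r)^{-\alpha}$, where $c_0=c_0(d,\alpha)$.

Put $c=c_0\tau\lambda^{-\alpha}/8$. Every closed subinterval of $[0,1)$ of length τ contains one of finitely many intervals $[l\tau/2,(l+1)\tau/2]$. Hence, with probability $1-o(1)$ uniformly in $j\ge J$, each such subinterval contains at least $2cr^{-\alpha}$ probes.

Call a probe at time $t$ *stale* if $\|W_t-W_u\|\le2\sqrt d\,r$ for some $u<t$. During $[\sigma_k,\sigma_{k+1})$, the path stays within $2r$ of $W_{\sigma_k}$. A stale probe therefore lands in $\bar B(W_{\sigma_k},(2\sqrt d+2)r)$ for some $\sigma_k<t$.

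The rate of probes into this ball is at most $Cr^d(\lambda r)^{-d-\alpha}$. It is zero unless $\|W_{t-}-W_{\sigma_k}\|\le3\lambda r$. Apply the compensation formula, the strong Markov property at $\sigma_k$, and Lemmas S1 and S2(b). The expected number of stale probes is at most

$$Cr^d(\lambda r)^{-d-\alpha}\cdot\mathbb EM(r)\cdot\big(C(\lambda r)^\alpha+C'(\lambda r)^d\big)\le(C+o(1))\,\lambda^{-d}r^{-\alpha}.$$

Since $d>\alpha$, we can choose $\lambda=\lambda(\tau,\eta,d,\alpha)$ so that $c\le1$ and this bound is at most $\eta cr^{-\alpha}$ for large $J$. This choice does not depend on the old design.

By Markov's inequality, with probability at least $\mathbb P(\mathsf E)-2\eta$, the event $\mathsf E$ occurs and at least $cr^{-\alpha}$ probes land in $O_{i-1}$ without being stale. If such a probe lands at time $t$ in the level-$j$ cube $Q$, then $3Q\subset\bar B(W_t,2\sqrt d\,r)$. So $t$ is the entrance time into $3Q$, and distinct probes give distinct good slots. Summing over the new levels,

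$$\sum_aq_a\,\mathbb P(\mathsf E,\ a\text{ is good})\ge c\varepsilon\big(\mathbb P(\mathsf E)-2\eta\big).\tag{S5}$$

*Step 4: conclusion.* Let $Z_1$ count the good marked slots. If $Z_1=1$ and $Z_2=0$, then $W'=Y^a$ for that slot $a=(Q,i)$. This path agrees with $W$ at the entrance time into $3Q$, when it lies in $Q\cap O_{i-1}\subset O_i'$. So $\mathsf B'_i$ occurs. If $Z_1\ge2$, then $Z_2\ge Z_1(Z_1-1)\ge Z_1$.

In all cases, $Z_1\le\mathbf 1_{\mathsf B'_i}+Z_2$. Multiply by $\mathbf 1_{\mathsf E}$, take expectations, and use (S4) and (S5). This proves (b). ∎

*Proof of Theorem 1(ii).* Suppose that some design has $\mathbb P(\mathsf B_{i-1})>1-\eta$. We construct one with $\mathbb P(\mathsf B_i)>1-5\eta$. Since $\mathsf B_0$ is certain, induction on $i$ then finishes the proof.

Let $\mathsf A$ be the event that, for some closed interval $I\subset[0,1)$ of length τ, the set $W(I)$ has positive distance from the complement of $O_{i-1}$. The set $O_{i-1}$ is open and $W$ is right-continuous. So we can fix τ with $\mathbb P(\mathsf A)>1-\eta$. This also fixes the constant $c$ of Lemma S5.

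Refinement only enlarges $O_{i-1}$ and $O_i$. Each of the events $\mathsf A$ and $\mathsf B_i$ therefore survives whenever $\sup_t\|W'_t-W_t\|$ is below a positive $\mathcal F$-measurable threshold that does not depend on $J$. Choose δ small and then $J$ large in Lemma S5(a). This gives

$$\mathbb P(\mathsf A\setminus\mathsf A')+\mathbb P(\mathsf B_i\setminus\mathsf B_i')\le Cn^2\varepsilon^2.$$

Apply Lemma S5(b) with $\mathsf E=\mathsf A\setminus\mathsf B_i$, increasing $J$ if necessary. We obtain

$$\mathbb P(\mathsf B'_i)\ge\mathbb P(\mathsf B_i)+c\varepsilon\big(\mathbb P(\mathsf A)-\mathbb P(\mathsf B_i)-2\eta\big)-Cn^2\varepsilon^2.$$

The constants $c$ and $C$ do not depend on the design, so we may refine $\lceil\varepsilon^{-3/2}\rceil$ times in succession. For small ε, we have $\mathbb P(\mathsf A)\ge1-2\eta$ throughout. The quantity $x=1-4\eta-\mathbb P(\mathsf B_i)$ then satisfies

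$$x'\le(1-c\varepsilon)x+Cn^2\varepsilon^2$$

at each step. Its final value is at most $e^{-c/\sqrt\varepsilon}+Cn^2\varepsilon/c$, which is less than η for small ε. ∎

### S3.4 Proof of Theorem 2

In this section, constants depend only on $p$ and $s$.

*Step 1: increments.* Put $L'=Lp/(p-1)$. For every event $E\subset\mathcal Z$, **H1** gives

$$\mathbb E_z\big[\|\nabla\ell(w,z)\|\mathbf 1_E\big]\le\int_0^\infty\min\{\mu(E),(L/t)^p\}\,\mathrm dt=L'\mu(E)^{1-1/p}.$$

Let $D=\ell(w,z)-\ell(w',z)$. Integrate along the segment from $w$ to $w'$, and take $E=\{|D|>a\}$ and then $E=\mathcal Z$. This yields

$$\mu(|D|>a)\le\big(L'\|w-w'\|/a\big)^p,\qquad\mathbb ED^2\le\mathbb E|D|\le L'\|w-w'\|.\tag{S6}$$

*Step 2: a tree.* First let $\mathcal W$ be a fixed nonempty set of at most $K<\infty$ points. Define

$$h_{\mathcal W}=1+\log\sum_{j\ge0}\frac{N(\mathcal W,e^{-j}/L')}{e^{sj}(j+1)^2}\ \ge1.$$

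Put $\psi(j)=pj-c_1\log(nj)$, where $c_1=3p+5$. Let $j_0=\lceil C_0\log(en)\rceil$, with $C_0\ge3$ so large that $\psi(j)\ge j/2$ for all $j\ge j_0$. Set $J=j_0+\lceil(\log K)/s\rceil$.

For $j<J$, choose an $e^{-j}/L'$-net $T_j\subset\mathcal W$ of minimal size. Put $T_J=\mathcal W$. Then

$$|T_j|\le(j+1)^2e^{h_{\mathcal W}+sj},\qquad0\le j\le J.\tag{S7}$$

For $j\ge1$, give each $v\in T_j$ a parent $v^-\in T_{j-1}$ with $L'\|v-v^-\|\le e^{1-j}$. Each point now has one ancestor at every coarser level.

*Step 3: coarse levels.* By (S6), (S7) and the maximal form of Bernstein's inequality,

$$\mathbb E\max_{v\in T_j}|\Delta(v)-\Delta(v^-)|\le C\bigg(\sqrt{\frac{e^{-j}(h_{\mathcal W}+j)}n}+\frac{h_{\mathcal W}+j}n\bigg).$$

The same bound with $j=0$ holds for $\mathbb E\max_{T_0}|\Delta|$. Summing over $j\le j_0$ gives

$$\mathbb E\max_{T_{j_0}}|\Delta|\le C\Big(\sqrt{h_{\mathcal W}/n}+h_{\mathcal W}\log^2(en)/n\Big).\tag{S8}$$

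*Step 4: fine levels.* For $j>j_0$, call the index $i$ *active* at $v\in T_j$ if

$$|\ell(v,z_i)-\ell(v^-,z_i)|>\frac1{nj^2}.$$

By (S6), this has probability at most $\beta_j:=(e^{1-j}nj^2)^p$.

For $w\in\mathcal W=T_J$, let $k(w)$ be the number of indices that are active at $w$ or at one of its ancestors. Let $\bar w$ be the ancestor of $w$ in $T_{j_0}$. For every other index, the loss changes by at most $1/n$ between $\bar w$ and $w$. The population risk changes by at most $\sum_{j>j_0}e^{1-j}\le2/n$. Hence

$$|\Delta(w)-\Delta(\bar w)|\le\frac{k(w)+3}n.\tag{S9}$$

A *witness* consists of distinct indices $i_1,\dots,i_k$, levels $j_0<j_1\le\dots\le j_k\le J$, and a point $v\in T_{j_k}$, such that each $i_l$ is active at the level-$j_l$ ancestor of $v$. Here $v$ counts as its own ancestor. Call the witness *heavy* if

$$\sum_l\psi(j_l)\ge sj_k+h_{\mathcal W}.$$

For a heavy sequence of levels, (S7) gives $|T_{j_k}|\le\prod_l(j_l+1)^2e^{\psi(j_l)}$. The choice of $c_1$ ensures that

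$$n\beta_j(j+1)^2e^{\psi(j)}\le\frac1{nj^2}\qquad\text{for }j\ge3.$$

Distinct samples are independent. So the expected number of heavy witnesses is at most

$$\sum_{k\ge1}\Big(\sum_{j>j_0}\frac1{nj^2}\Big)^k\le\frac1n.\tag{S10}$$

*Step 5: counting active indices.* Suppose there is no heavy witness. Fix $w$ with $k=k(w)\ge1$. Choose one active level for each of its $k$ indices, and order these levels as $j_1\le\dots\le j_k$. Put $y_l=\psi(j_1)+\dots+\psi(j_l)$ and $y_0=0$.

Every initial segment is a witness, so $y_l<sj_l+h_{\mathcal W}$. We also have $j_l\le2y_l$ and $y_l\ge l$. Substituting into $y_l-y_{l-1}=pj_l-c_1\log(nj_l)$ gives

$$y_{l-1}\le\theta y_l+c_1\log y_l+\tfrac ps\,h_{\mathcal W}+c_1\log(2n),\qquad\theta:=1-\tfrac ps.$$

Fix a small $\varepsilon=\varepsilon(p,s)\le1/2$. Put $u_l=y_l/B$, where $B=C_2(h_{\mathcal W}+\log n)$. If $C_2$ is large enough, then

$$u_k\le\log K,\qquad u_{l-1}\le\theta u_l+\varepsilon(1+\log u_l)\quad\text{whenever }u_l\ge1.$$

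At most $eB$ indices $l$ have $u_l<e$. The others are the last $k'$ indices, and we bound $k'$ in three cases.

- **$p>s$.** Take $\varepsilon<|\theta|$. Then $u_l\ge e$ would force $u_{l-1}<0$. So $k'=0$.
- **$p=s$.** Here $u_l\ge e$ implies $u_{l-1}\le\log u_l$. So $k'\le\log^*K$.
- **$p<s$.** Take ε with $\theta+2\varepsilon<1$. Since $1+\log u\le2\sqrt u$, for $u_l\ge e$ we have
$$u_{l-1}\le\theta u_l\Big(1+\frac{2\varepsilon}{\theta\sqrt{u_l}}\Big)\le(\theta+2\varepsilon)u_l.$$
These $u_l$ grow geometrically, so the product of the correction factors is bounded. If $k'\ge1$, it follows that $e\le C\theta^{k'-1}\log K$. So $k'\le\log\log K/\log(1/\theta)+C$.

In all cases, $k(w)\le m_{p,s}(K)+C(h_{\mathcal W}+\log n)$. If a heavy witness exists, we use $k(w)\le n$ and (S10). Combining with (S8) and (S9),

$$\Phi(\mathcal W):=\mathbb E\sup_{\mathcal W}|\Delta|\le\frac{m_{p,s}(K)}n+C\Big(\sqrt{h_{\mathcal W}/n}+h_{\mathcal W}\log^2(en)/n\Big).$$

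For $K=\infty$, only the case $p>s$ needs proof. It follows by exhausting a countable dense subset by finite sets, since $h_{\mathcal W}$ is monotone in $\mathcal W$.

*Step 6: random sets.* By **H2** and Jensen's inequality, $\mathbb Eh_{\mathcal W_S}\le Ch$. For fixed $\mathcal W$, the bounded differences inequality gives

$$\mathbb E\exp\big\{\lambda\big(\sup\nolimits_{\mathcal W}|\Delta|-\Phi(\mathcal W)\big)\big\}\le e^{\lambda^2/(8n)}.$$

As in [XR17], the Donsker–Varadhan formula then yields

$$\mathbb E\sup_{\mathcal W_S}|\Delta|\le\mathbb E\,\Phi(\mathcal W_S)+\sqrt{I(S;\mathcal W_S)/(2n)}.$$

A further application of Jensen's inequality completes the proof. ∎

### S3.5 Proof of Theorem 3(i)

The set $\mathcal W_S$ is independent of $S$, and by Lemma S1 it satisfies **H2** with $s=\alpha$. Theorem 2 gives the upper bound. For the lower bound we may assume $1<p\le\alpha$ and $n\ge2$.

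*Step 1: the scales.* Put $j_0=\lceil\log_2n\rceil$. For $i\ge1$, define

$$t_i=n^{-2}2^{-\alpha j_{i-1}},\qquad j_i=\begin{cases}\big\lceil(\alpha j_{i-1}+4\log_2n)/(\alpha-p)\big\rceil,&p<\alpha,\\[2pt] j_{i-1}+\lceil n^42^{\alpha j_{i-1}}\rceil,&p=\alpha.\end{cases}$$

Let $m^*$ be the largest $i\le n$ with $2^{\alpha j_i}\le K$, or 0 if there is none.

If $p<\alpha$, then $j_i\le C(\log n)\big(\frac\alpha{\alpha-p}\big)^i$. If $p=\alpha$, then $y_i=10j_i$ satisfies $y_i\le e^{y_{i-1}}$ and $2^{\alpha j_i}\le e^{y_i}$. In both cases,

$$m^*\ge\min\{n,\ m_{p,\alpha}(K)-C\log n\}.\tag{S11}$$

We use the design with $q_j=\bar q_j=c2^{-jp}$ for $j_0<j\le j_{m^*}$. By Lemma S4, $\mathcal R\ge1-1/n$.

*Step 2: a nested search.* Let $T_0=0$. At stage $i\le m^*$, examine the multiples of $1/K$ in $[T_{i-1},T_{i-1}+t_i]$. The stage *succeeds* if, at one of these times, $\mathrm L^\alpha$ lies in a cube $Q_i\in z_i$ whose level belongs to $(j_{i-1},j_i]$. In that case, $T_i$ is the first such time. Given the sample, these are stopping times.

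Condition on the success of the earlier stages. The window contains $U\ge Kt_i$ grid times. Let $N_j$ be the number of level-$j$ cubes visited at these times. Let $P_j$ be the number of ordered pairs of these times at which the path lies in the same level-$j$ cube.

By the strong Markov property and the bound on the stable density,

$$\mathbb EP_j\le U\Big(1+2\sum_{k\ge1}\min\{1,C2^{-jd}(K/k)^{d/\alpha}\}\Big)\le CUK2^{-\alpha j}.$$

Here we used $d>\alpha$ and $2^{\alpha j}\le K$. The Cauchy–Schwarz inequality gives $U^2\le N_jP_j$, so

$$\mathbb E\frac1{q_jN_j}\le\frac{C2^{-(\alpha-p)j}}{t_i}.$$

The point $z_i$ is independent of the path and of the earlier samples. Given these, stage $i$ fails with probability at most

$$\exp\Big(-\sum_jq_jN_j\Big)\le\Big(\sum_jq_jN_j\Big)^{-1},$$

where the sum is over $j_{i-1}<j\le j_i$. If $p<\alpha$, keep only the term $j=j_i$. If $p=\alpha$, use

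$$\Big(\sum_jq_jN_j\Big)^{-1}\le(j_i-j_{i-1})^{-2}\sum_j(q_jN_j)^{-1}.$$

In either case, the definition of $j_i$ makes the failure probability at most $Cn^{-2}$.

*Step 3: conclusion.* By (2), the path stays within $2^{-j_i-1}$ of $\mathrm L^\alpha_{T_i}$ during $[T_i,T_i+2t_{i+1}]$, except with probability $Cn^{-2}$. It then stays in $2Q_i$ throughout that interval.

With probability at least $1-C/n$, all stages succeed and all these confinement events hold. Since $t_{i+1}\le t_i/2$, we then have $T_{m^*}\le T_i+2t_{i+1}$ for every $i\le m^*$. In particular $T_{m^*}\le2t_1<1$.

Thus $\mathrm L^\alpha_{T_{m^*}}$ belongs to $\mathcal W_S$ and has zero loss on $z_1,\dots,z_{m^*}$. At this point $\mathcal R-\hat{\mathcal R}\ge(m^*-1)/n$. Hence $\mathfrak G_n(\Gamma_p)\ge(m^*-C)/n$, and (S11) completes the proof. ∎

### S3.6 Proof of Theorem 3(ii)

The upper bound is Hoeffding's maximal inequality for $K$ points that are independent of $S$.

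For the lower bound, let the loss depend only on the first coordinate $x$ of $w$. A data point consists of a fair bit β and an independent random set of dyadic intervals. Each interval of level $j\in[j_*,J]$ is marked independently with probability $q_j=2^{-j}/14$.

Place in each marked interval of level $j$ a smooth nonnegative bump of integral 1 and height at most $2^{j+1}$, all obtained from one bump by translation and scaling. Let $F_z$ be the antiderivative of their sum with $F_z(0)=0$. Define

$$\ell(w,z)=\tfrac12\big(1-\cos\pi(F_z(x)+\beta)\big).$$

If the finest marked interval containing $x$ has level $j$, then $\|\nabla\ell(w,z)\|\le7\cdot2^j$. Therefore

$$\mu(\|\nabla\ell(w,z)\|>t)\le\min\{1,1/t\}\le\mathbb P(\Gamma_p>t),$$

and **H1** holds.

Condition on the path. The first coordinates $x_1<\dots<x_K$ of its $K$ points are almost surely distinct. With probability at least $1-K2^{-j_*}$, no $x_k$ lies in a marked interval of $z$. The $K$ losses are then bits. Two consecutive bits differ exactly when an odd number of marked intervals lies between the corresponding points.

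The counts in different gaps $(x_k,x_{k+1})$ are independent. The bias of each parity is a product of factors $1-2q_j$, one for each interval in the gap. This product tends to 0 as $J\to\infty$, because $\sum_j2^jq_j$ diverges.

Let $J\to\infty$ and then $j_*\to\infty$. The vector of losses converges in total variation to $K$ independent fair bits. By bounded convergence,

$$\mathfrak G_n(\Gamma_p)\ge\mathbb E\max_{k\le K}\Big|\frac{\xi_k}n-\frac12\Big|,$$

where the $\xi_k$ are independent $\mathrm{Bin}(n,1/2)$ variables. By the standard lower bound on binomial tails, the right side is at least $c\min\{1,\sqrt{(\log K)/n}\}$. ∎
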